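# Sketching lower bound for ordinal tensors, matching algorithm and a sharp entropy inequality

Claude

*Autonomous unpublished manuscript*

## 1 Accuracy limit for sketches of an ordinal tensor

We ask how accurately a low-rank tensor can be recovered from a sketch of ordinal data. Lee's note [1] estimates Tucker factors by multiplying the unfoldings by Gaussian or Khatri–Rao test matrices. It then fits an ordinal tensor model and asks how that fit should be initialized. If such sketches are applied to the ordinal data, how much could better test matrices and a better decoder gain?

Lower bounds for Gaussian noise do not answer this, because one real linear measurement with generic coefficients determines an ordinal tensor exactly. We therefore count bits.

Let $\Theta=(\theta_j)\in\mathbb R^{d_1\times\cdots\times d_N}$ with $N\ge2$. The observations $Y_j\in[K]$ are independent, with
$$P(Y_j\le k)=f(\omega_k+\theta_j),\qquad f(x)=1/(1+e^{-x}),$$
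and known cut points $\omega_1<\dots<\omega_{K-1}$. Fix ranks with $1\le r_i\le d_i$ and $r_i\le\prod_{l\ne i}r_l$, and put
$$D=\prod_i d_i,\qquad q=\prod_i r_i+\sum_i d_ir_i .$$
For $0<\alpha\le1$, let $\mathcal T(\alpha)$ contain the tensors of multilinear rank at most $(r_1,\dots,r_N)$ with $\|\Theta\|_\infty\le\alpha$. Let $\mathcal T(\alpha,\lambda)$ be the subset on which the $r_i$-th singular value of each unfolding $\Theta_{(i)}$ is at least $\lambda$.

The Frobenius norm is $\|\cdot\|$, and $\|\cdot\|_S$ is its restriction to a set $S$ of positions. Entropies are in nats. Unless stated otherwise, constants depend only on $N$ and the cut points.

**Definition 1.** *An additive sketch is a statistic $Z=\sum_j\phi_j(Y_j)$, where the $\phi_j$ are arbitrary maps from $[K]$ to an abelian group. It has $B$ bits, for an integer $B\ge1$, if it takes at most $2^B$ values. The maps may be random, independently of the data, and are known to the estimator. The minimax risk over all such sketches and estimators is*
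$$\mathcal R(B,\mathcal T)=\inf_{\phi,\hat\Theta}\ \sup_{\Theta\in\mathcal T}\ D^{-1}E\|\hat\Theta(Z)-\Theta\|^2 .$$

This covers the factor sketches of [1] at finite precision, integer and modular linear sketches, entry sampling, and any entrywise recoding of the levels. We prove the following.

- The risk on $\mathcal T(\alpha)$ has order $\min\{\alpha^2,q/\min(B,D)\}$. No additive sketch beats random subsampling by more than a constant factor (Theorem 2).
- For equal dimensions $d$, $B\le D$, and incoherent, well-conditioned tensors of fixed rank, the threshold for recovering the factors is $\lambda^2\asymp dD/B$. This holds even for the minimal angle used in [1] (Theorem 3).
- A sharp entropy inequality (Theorem 4) gives the exact leading constant for binary data with small entries, under the growth conditions of Theorem 5. For the three-level model simulated in [1], it gives the constant within a factor $1.21$.

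The upper bounds are statistical, and we do not claim that the decoders are efficient. The first one uses the following procedure.

**Algorithm 1** Subsampling at rate $\gamma$

1. **Step A: Sketch.** Fix a cut point $\omega_k$ and put $X_j=\mathbb 1\{Y_j\le k\}$.
2. Include each position in $S$ independently with probability $\gamma$, and store $X_S$.
3. **Step B: Estimate.** Let $\mathcal N$ be a maximal $\sqrt{q/\gamma}$-separated subset of $\mathcal T(\alpha)$.
4. **return** a minimizer $\tilde\Theta$ over $\mathcal N$ of $L(\Theta')=\sum_{j\in S}\big(X_j-f(\omega_k+\theta'_j)\big)^2$.

For the lower bound, we first show that a single matrix of small trace controls the Fisher information of an additive sketch at all parameter values.

Write $\nu_\theta$ for the law of an observation with parameter $\theta$, and $\nu=\nu_0$. With $\omega_0=-\infty$ and $\omega_K=\infty$,
$$\partial_\theta\ln\nu_\theta(k)=1-f(\omega_k+\theta)-f(\omega_{k-1}+\theta)\in[-1,1],\qquad\text{so}\quad e^{-|\theta|}\le\nu_\theta/\nu\le e^{|\theta|}.\tag{1}$$

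Fix a $B$-bit additive sketch, a number $\rho\in(0,1)$, and functions $s_j:[K]\to\mathbb R$ with mean zero under $\nu$. Let the $U_j$ be i.i.d. with law $\nu$, and let $R$ contain each position independently with probability $\rho$. Define
$$Z_R=\sum_{j\in R}\phi_j(U_j),\qquad \zeta_j=\mathbb 1\{j\in R\}\,E[s_j(U_j)\mid R,Z_R],\qquad J=E\,\zeta\zeta^T .$$

**Theorem 1.** *We have $\operatorname{tr}J\le(2\ln2)B\max_j\|s_j\|_\infty^2$. Moreover, whenever the $Y_j$ are independent with laws $\mu_j\ge\rho\nu$, every $v\in\mathbb R^D$ satisfies*
$$E\Big(E\Big[\sum_jv_j\frac{s_j(Y_j)\nu(Y_j)}{\mu_j(Y_j)}\,\Big|\,Z\Big]\Big)^2\le\rho^{-2}\,v^TJv.\tag{2}$$

The left side of (2) is the Fisher information of $Z$ along any path of product laws with $\dot\mu_j=v_js_j\nu$.

*Proof.* Given $R$, the sum $Z_R$ takes at most $2^B$ values, as one sees by fixing the entries outside $R$. Pinsker's inequality gives
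$$E[\zeta_j^2\mid R]\le2\|s_j\|_\infty^2I(U_j;Z_R).$$
Independence gives $\sum_{j\in R}I(U_j;Z_R)\le H(Z_R)\le B\ln2$. This proves the trace bound.

For (2), generate the data as follows. Put $Y_j=U_j$ for $j\in R$, and draw the other $Y_j$ independently from $(\mu_j-\rho\nu)/(1-\rho)$. Then $P(j\in R\mid Y)=\rho\nu(Y_j)/\mu_j(Y_j)$. The conditional expectation in (2) therefore equals $\rho^{-1}E[F\mid Z]$, where
$$F=\sum_{j\in R}v_js_j(U_j).$$

Now condition also on $R$ and $Y_{R^c}$. Since the sketch is additive, $Z$ and $Z_R$ then determine each other. Given $R$, the entries $Y_{R^c}$ are independent of $U_R$. Hence
$$E[F\mid R,Y_{R^c},Z]=\langle v,\zeta\rangle,$$
and Jensen's inequality gives $E(E[F\mid Z])^2\le v^TJv$. $\square$

This determines the risk for all dimensions and ranks, with no logarithmic gap.

**Theorem 2.** *For every $B\ge1$ and $0<\alpha\le1$,*
$$c\min\Big\{\alpha^2,\frac q{\min(B,D)}\Big\}\le\mathcal R(B,\mathcal T(\alpha))\le C\min\Big\{\alpha^2,\frac q{\min(B,D)}\Big\}.$$

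*Proof.* All our lower bounds use priors that do not depend on the sketch. In their proofs we may therefore take the sketch and the estimator to be deterministic.

Split $[d_i]$ into $r_i$ nearly equal blocks, and let $\ell_i(j_i)\in[r_i]$ be the block containing $j_i$. Consider the following $N+1$ partitions of the positions.

- The first groups positions by $(\ell_1(j_1),\dots,\ell_N(j_N))$. It has $\prod_ir_i$ cells.
- For each $i$, choose $g:\prod_{l\ne i}[r_l]\to[r_i]$ with nearly equal fibers, and group positions by $\big(j_i,\ g((\ell_l(j_l))_{l\ne i})\big)$. This gives $d_ir_i$ cells.

In each case, a tensor that is constant on cells has multilinear rank at most $(r_1,\dots,r_N)$. Choose a partition $F_1,\dots,F_m$ from this list with $m\ge q/(N+1)$. Every cell has size at least $2^{-N}D/m$.

Take independent uniform signs $\chi_u$ and $\xi^{(i)}_l$, and set
$$x_j=\chi_u\prod_i\xi^{(i)}_{j_i}\quad(j\in F_u),\qquad\Theta=\epsilon x,\qquad\epsilon^2=\min\{\alpha^2,m/(60B)\}.$$
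Then $\Theta\in\mathcal T(\alpha)$ and $Exx^T=I$. Let $P_x$ be the law of $Z$, and let $x^{(u)}$ be $x$ with its signs reversed on $F_u$.

The squared distances on $F_u$ from any estimate to $\epsilon x$ and to $\epsilon x^{(u)}$ sum to at least $2\epsilon^2|F_u|$. Since $x$ and $x^{(u)}$ have the same law,
$$E\|\hat\Theta-\Theta\|_{F_u}^2\ge\epsilon^2|F_u|\big(1-E\,\mathrm{TV}(P_x,P_{x^{(u)}})\big).$$
Total variation is at most $\mathrm{Hel}(P,P')=\|\sqrt P-\sqrt{P'}\|_2$. Lemma 1 below and Cauchy–Schwarz give
$$D^{-1}E\|\hat\Theta-\Theta\|^2\ge2^{-N}\epsilon^2\big(1-\sqrt{15\epsilon^2B/m}\big)\ge2^{-N-1}\epsilon^2 .$$
Every sketch takes at most $K^D$ values, so we may first replace $B$ by $\min(B,\lceil D\log_2K\rceil)$. This proves the lower bound.

For the upper bound, the zero estimate has risk at most $\alpha^2$. By Lemma 2 below, Algorithm 1 has risk at most $Cq/(\gamma D)$. If $B\ge D$, take $\gamma=1$. Otherwise take $\gamma=B/(2D)$, and store nothing and return zero when $|S|>B$. That event has probability at most $2/B$ by Chebyshev's inequality. $\square$

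**Lemma 1.** *Fix numbers $|t_j|\le\epsilon\le1$. Let $P_x$ be the law of a $B$-bit additive sketch when $\theta_j=t_jx_j$. Let $x$ be a random sign vector with $Exx^T=I$, and let $F_1,\dots,F_m$ be fixed disjoint sets. Then*
$$\sum_uE\,\mathrm{Hel}^2(P_x,P_{x^{(u)}})\le15\epsilon^2B.$$

*Proof.* Use Theorem 1 with $\rho=1/e$ and $s_j=(\nu_{t_j}-\nu_{-t_j})/(2\nu)$. By (1), $|s_j|\le\sinh\epsilon$.

Move each marginal linearly, in unit time, from its value under $x$ to its value under $x^{(u)}$. Along this path $\mu_j\ge\rho\nu$ and $\dot\mu_j=v_js_j\nu$, where $v=x^{(u)}-x$. The squared speed of $\sqrt P$ is one quarter of the Fisher information, so (2) gives
$$\mathrm{Hel}^2(P_x,P_{x^{(u)}})\le e^2v^TJv/4.$$
Also $Ev^TJv=4\sum_{j\in F_u}J_{jj}$. The required sum is thus at most
$$e^2\operatorname{tr}J\le2e^2(\ln2)(\sinh1)^2\epsilon^2B\le15\epsilon^2B.\qquad\square$$

**Lemma 2.** *For every $\Theta\in\mathcal T(\alpha)$, Algorithm 1 satisfies*
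$$E\big(\gamma\|\tilde\Theta-\Theta\|^2+\|\tilde\Theta-\Theta\|_S^2\big)^2\le Cq^2 .$$

*Proof.* For $\Theta'\in\mathcal N$, put $u_j=f(\omega_k+\theta'_j)-f(\omega_k+\theta_j)$. Then $c|\theta'_j-\theta_j|\le|u_j|\le\min(1,|\theta'_j-\theta_j|)$, and
$$L(\Theta)-L(\Theta')=\sum_{j\in S}\big(2u_j(X_j-EX_j)-u_j^2\big).$$
Hoeffding's lemma gives
$$E\,e^{L(\Theta)-L(\Theta')+\|u\|_S^2/4}\le\prod_j\big(1-\gamma+\gamma e^{-u_j^2/4}\big)\le e^{-\gamma\|u\|^2/5}.$$
Define
$$\Xi=\sum_{\Theta'\in\mathcal N}\exp\big(L(\Theta)-L(\Theta')+\|u\|_S^2/4+\gamma\|u\|^2/10\big).$$

Put $\delta=\sqrt{q/\gamma}$. For $t\ge1$, at most $(Ct)^{Cq}$ points of $\mathcal N$ lie within $t\delta$ of $\Theta$. Indeed, the differences have ranks at most $2r_i$. Cover their cores in Frobenius norm and their orthonormal factors in operator norm, at relative radius $1/(3t(N+1))$. This covers the differences by $(Ct)^{Cq}$ balls of radius $\delta/3$, each containing at most one of them. Therefore
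$$E\,\Xi\le\sum_{t=1}^\infty(Ct)^{Cq}e^{-cq(t-1)^2}\le e^{Cq}.$$

Choose $\Theta^*\in\mathcal N$ within $\delta$ of $\Theta$. Since $L(\tilde\Theta)\le L(\Theta^*)$, the vector $u$ belonging to $\tilde\Theta$ satisfies
$$\|u\|_S^2/4+\gamma\|u\|^2/10\le(\ln\Xi)_++|L(\Theta^*)-L(\Theta)|.$$
Markov's inequality gives $P(\ln\Xi>Cq+y)\le e^{-y}$. The variable $L(\Theta^*)-L(\Theta)$ has mean in $[0,q]$ and variance at most $9q$. Both terms on the right thus have second moment $O(q^2)$. $\square$

We turn to the factors. For matrices $M,\hat M$ with orthonormal columns, the minimal angle of [1] is given by $\cos\theta_{\min}(M,\hat M)=\|\hat M^TM\|_{\rm op}$. It vanishes as soon as the two spaces share one line. A lower bound on it therefore rules out recovering even one direction.

**Theorem 3.** *Let $\|\Theta^0\|_\infty\le\alpha\le1$. Suppose the column space of $\Theta^0_{(1)}$ has an orthonormal basis $M\in\mathbb R^{d_1\times r_1}$ with squared row norms at most $c_M/d_1$. Multiply the slices of $\Theta^0$ in every mode by independent uniform signs $\xi^{(i)}_l$, so that the first factor becomes $M_\xi=\operatorname{diag}(\xi^{(1)})M$. Then every orthonormal $\hat M\in\mathbb R^{d_1\times r_1}$ computed from a $B$-bit additive sketch satisfies*
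$$E\cos^2\theta_{\min}(M_\xi,\hat M)\le\frac{c_M}{d_1}\big(2r_1+30\alpha^2B\big).$$

*Proof.* We use the logarithmic Sobolev inequality for independent Bernoulli$(p_i)$ variables [10]. Let $E_i$ average over the $i$-th variable, put $\nabla_ig=g-E_ig$, and put $\operatorname{Ent}F=E[F\ln F]-EF\ln EF$. Then
$$\operatorname{Ent}(g^2)\le\sum_i\Lambda(p_i)E(\nabla_ig)^2,\qquad\Lambda(p)=\frac{\ln((1-p)/p)}{1-2p},\quad\Lambda(\tfrac12)=2.\tag{3}$$

Write $\xi=\xi^{(1)}$ and condition on the signs of the other modes. Apply (3) to $\xi\mapsto\sqrt{P_x(z)}$, where $x_j=\prod_i\xi^{(i)}_{j_i}$, and sum over $z$. The left side becomes the conditional mutual information. Lemma 1, with the mode-1 slices as the sets $F_u$, gives
$$I(\xi;Z)\le I(\xi;Z\mid\xi^{(2)},\dots,\xi^{(N)})\le\tfrac{15}2\alpha^2B.$$

Next, $\cos^2\theta_{\min}\le\|\hat M^TM_\xi\|^2=\xi^TA\xi$, where $A=(\hat M\hat M^T)\circ(MM^T)$. The Schur product theorem gives $0\preceq A\preceq(c_M/d_1)I$, and also $\operatorname{tr}A\le c_Mr_1/d_1$.

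Put $t=d_1/(4c_M)$. For uniform signs $\xi'$ independent of $A$, Gaussian linearization and $\cosh y\le e^{y^2/2}$ give
$$E_{\xi'}e^{t\xi'^TA\xi'}\le\det(I-2tA)^{-1/2}\le e^{2t\operatorname{tr}A}\le e^{r_1/2}.$$
The variational formula for relative entropy now yields $t\,E\,\xi^TA\xi\le I(\xi;Z)+r_1/2$. $\square$

Conversely, let $\Theta\in\mathcal T(\alpha,\lambda)$, and let $P_i,\tilde P_i$ project onto the column spaces of $\Theta_{(i)},\tilde\Theta_{(i)}$. Since $(I-\tilde P_i)\tilde\Theta_{(i)}=0$,
$$\|(I-\tilde P_i)P_i\|_{\rm op}\le\|\tilde\Theta-\Theta\|/\lambda.\tag{4}$$

Take $d_i=d\to\infty$, fixed ranks and $B\le D$. Consider tensors in $\mathcal T(1,\lambda)$ with $\|\Theta\|=O(\lambda)$ whose orthonormal factors have squared row norms $O(1/d)$. Their entries are $O(\lambda/\sqrt D)$.

If $\lambda^2\gg dD/B$, Algorithm 1 sends every principal angle to zero in probability. If $\lambda^2\ll dD/B$, then under random signs even the minimal angle tends to $\pi/2$ in probability, for every additive sketch.

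Theorem 2 also measures the value of numerical precision in a test matrix.

**Corollary 1.** *Let $m\ge\max_id_i$ and $b\ge1$ be integers. Restrict the sketches to $\Omega\,\mathrm{vec}(\psi(Y))$, where $\psi:[K]\to\{0,\dots,K\}$ acts entrywise and $\Omega\in\mathbb Z^{m\times D}$ has entries of magnitude at most $2^b$. The minimax risk on $\mathcal T(\alpha)$ then has order*
$$\min\Big\{\alpha^2,\ \frac q{\min\{m(b+\log m),\,D\}}\Big\}.$$

*Proof.* Such a sketch takes at most $(2^{b+1}KD+1)^m$ values, and $\log D\le N\log m$. Theorem 2 gives the lower bound.

Binary expansion stores $mb$ bits in $m$ measurements. There is also an $m\times n$ zero-one matrix that is injective on $\{0,1\}^n$ with $n\ge cm\log m$ [11]. Store $X_S$ in Algorithm 1 by the better of these two methods. $\square$

## 2 Sharp entropy inequality

The trace bound in Theorem 1 holds for any statistic with $2^B$ values. For additive statistics it can be improved, and for binary data we find the best constant. Let $h$ be the binary entropy and put
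$$w(p)=\frac{h(p)}{p(1-p)} .$$

**Theorem 4.** *Let $X_j\sim\mathrm{Bernoulli}(p_j)$ be independent, with $0<p_j<1$. Let $g_1,\dots,g_n$ belong to any abelian group, and put $Z=\sum_jX_jg_j$. Then*
$$H(Z)\ge\sum_{j=1}^nw(p_j)\operatorname{Var}\big(E[X_j\mid Z]\big).$$

Equality holds whenever $Z$ determines some of the $X_j$ and $g_j=0$ for all the others.

*Proof.* We use induction on $n$, starting from $n=0$. Put $w_j=w(p_j)$, $m_j=E[X_j\mid Z]$, $V_j=\operatorname{Var}m_j$ and $Z^{(i)}=Z-X_ig_i$.

For $j\ne i$, additivity shows that $E_im_j$ is a function of $Z^{(i)}$. Its squared error as an estimate of $X_j$ is
$$E(X_j-E_im_j)^2=E(X_j-m_j)^2-E(\nabla_im_j)^2 .$$
Hence $\operatorname{Var}E[X_j\mid Z^{(i)}]\ge V_j+E(\nabla_im_j)^2$.

Since $H(Z)=I(X_i;Z)+H(Z^{(i)})$, the induction hypothesis gives
$$H(Z)-\sum_jw_jV_j\ge I(X_i;Z)-w_iV_i+\sum_{j\ne i}w_jE(\nabla_im_j)^2 .$$
Multiply by $w_i$, sum over $i$, and regroup the double sum:
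$$\Big(\sum_iw_i\Big)\Big(H(Z)-\sum_jw_jV_j\Big)\ge\sum_jw_j\Big[I(X_j;Z)-w_jV_j+\sum_{i\ne j}w_iE(\nabla_im_j)^2\Big].$$

Fix $j$ and write $p=p_j$, $m=m_j$ and $e_j=E[m(1-m)]=p(1-p)-V_j$. The bracket equals
$$w(p)e_j-H(X_j\mid Z)+\sum_{i\ne j}w_iE(\nabla_im)^2 .$$
If $e_j=0$, then $H(X_j\mid Z)=0$ and the bracket is nonnegative. If $e_j>0$, it is nonnegative by the next two lemmas. $\square$

**Lemma 3.** $H(X_j\mid Z)\le w(p)e_j+e_j\ln\dfrac{p(1-p)}{e_j}$.

*Proof.* Direct integration gives
$$w(p)=\int_0^1\Big(\frac1{p+y(1-p)}+\frac1{1-p+yp}\Big)dy=W(p(1-p)),\qquad W(t)=\int_0^1\frac{(1+y)\,dy}{y+t(1-y)^2}.$$
The function $tW(t)$ is concave, because its integrand is concave in $t$. Since $h(m)=m(1-m)W(m(1-m))$, Jensen's inequality gives $H(X_j\mid Z)\le e_jW(e_j)$. Also
$$-tW'(t)\le\int_0^1\frac{t(1-y^2)}{(y+t(1-y)^2)^2}\,dy=\Big[\frac y{y+t(1-y)^2}\Big]_0^1=1 .$$
Integrating $-W'$ from $e_j$ to $p(1-p)$ proves the claim. $\square$

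**Lemma 4.** $\displaystyle\sum_{i\ne j}w_iE(\nabla_im)^2\ge e_j\ln\frac{p(1-p)}{e_j}$.

*Proof.* First, $\Lambda(x)\le w(x)$ for $0<x<1$. By symmetry and continuity it suffices to take $x<1/2$. There the inequality rearranges to
$$\frac{x\ln(1/x)}{1-x}\le\frac{(1-x)\ln(1/(1-x))}{x}.$$
This holds because the left side equals $\int_0^1\frac{x\,dy}{x+y(1-x)}$, which increases in $x$.

Condition on $X_j$ and apply (3) to $g=|X_j-m|$. For $i\ne j$ we have $|\nabla_ig|=|\nabla_im|$. The variational formula for entropy gives
$$\operatorname{Ent}(g^2)\ge E[g^2\ln(g/Eg)].$$
The conditional mean of $g$ is $e_j/p$ when $X_j=1$, and $e_j/(1-p)$ when $X_j=0$.

Averaging over $X_j$, we find that the left side of the lemma is at least
$$\begin{aligned}
&E\Big[m(1-m)^2\ln\frac{(1-m)p}{e_j}+(1-m)m^2\ln\frac{m(1-p)}{e_j}\Big]\\
&\qquad=e_j\ln\frac{p(1-p)}{e_j}+E\Big[m(1-m)\Big(m\ln\frac mp+(1-m)\ln\frac{1-m}{1-p}\Big)\Big].
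\end{aligned}$$
The expression in the last parentheses is a relative entropy, so it is nonnegative. $\square$

We return to ordinal data. From now on $p_k=f(\omega_k)$, and
$$\kappa=\max_{1\le k<K}\frac{\ln2}{w(p_k)},\qquad\beta=(1+p_{K-1}-p_1)^2 .$$
Thus $\kappa$ is the Fisher information per bit of the best binary split of the levels. We have $\beta=1$ when $K=2$, and $\beta<4$ always.

**Corollary 2.** *In Theorem 1, let every $s_j$ be the score $s=\dot\nu_0/\nu$. Then $\operatorname{tr}J\le\beta\kappa B$.*

*Proof.* By (1), $s(k)=1-p_k-p_{k-1}$. Comparing increments and means gives
$$s(y)=\sum_{k=1}^{K-1}(p_{k+1}-p_{k-1})\big(\mathbb 1\{y\le k\}-p_k\big).$$
The coefficients are positive and sum to $\sqrt\beta$.

Fix $k$ and $R$, and put $X_j=\mathbb 1\{U_j\le k\}$. Generate $U_j$ by first drawing one value from $\nu$ conditioned on $\{y\le k\}$ and one from $\nu$ conditioned on $\{y>k\}$, and then letting $X_j$ select between them. Given these values, $Z_R$ is a constant plus $\sum_{j\in R}X_jg_j$. Jensen's inequality and Theorem 4 give
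$$\sum_{j\in R}E\big(E[X_j-p_k\mid Z_R]\big)^2\le B\ln2/w(p_k)\le\kappa B.$$
The triangle inequality in $L^2$ completes the proof. $\square$

## 3 Improved algorithm and the leading constant

### 3.1 Algorithm construction

Algorithm 1 loses constant factors by storing biased bits without compression and by stopping at a point of a net. Algorithm 2 removes both losses. For a tensor $\tilde\Theta$, define the linear space
$$T=\bigotimes_i\operatorname{range}(\tilde P_i)+\sum_i\{\tilde\Theta\times_iA:\ A\in\mathbb R^{d_i\times d_i}\}.$$
It contains $\tilde\Theta$, and $\dim T\le q$ when $\tilde\Theta\in\mathcal T(\alpha)$.

**Algorithm 2** Split, subsample and hash, with $0<\eta<1/2$

1. **Step A: Sketch.** Let $k$ attain $\kappa$. Put $p=p_k$, $X_j=\mathbb 1\{Y_j\le k\}$ and $\gamma=(1-2\eta)B\ln2/(Dh(p))$.
2. Sample $S_0$ at rate $\eta\gamma$. Sample $S_1$ from its complement at rate $\gamma$, and put $S=S_0\cup S_1$.
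3. Store $\Omega X_S\in\mathbb F_2^B$, where $\Omega$ is a uniformly random binary matrix.
4. **Step B: Estimate.** Decode $X_S$ as the unique string that matches the sketch and has a fraction of ones within $\alpha+B^{-1/4}$ of $p$. If there is no unique such string, return zero.
5. Compute $\tilde\Theta$ from $S_0$ by Step B of Algorithm 1, at rate $\eta\gamma$.
6. Put $\mathcal W_j=\mathbb 1\{j\in S_1\}\big(X_j-f(\omega_k+\tilde\theta_j)\big)/(\gamma p(1-p))$.
7. **return** $\tilde\Theta+P_T\mathcal W$, with its entries clipped to $[-\alpha,\alpha]$.

### 3.2 Accuracy

**Theorem 5.** *Fix $N$, the ranks and the cut points, and let $d_1=\dots=d_N=d\to\infty$. Suppose*
$$\alpha\to0,\qquad B=o(D),\qquad dD/B\ll\lambda^2\ll\alpha^2D.$$
*Suppose also that either $B\gg\sqrt{dD}$, or $K=2$ and $\omega_1=0$. Then*
$$\frac{1-o(1)}\beta\cdot\frac q{\kappa B}\le\mathcal R(B,\mathcal T(\alpha,\lambda))\le(1+o(1))\frac q{\kappa B}.$$

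For binary data the two sides agree, and for $\omega_1=0$ the risk is $(4+o(1))q/B$. For the cut points $(-0.2,0.2)$ of [1], we have $\beta=(1+\tanh0.1)^2<1.21$.

*Proof.* Fix $\eta\in(0,1/2)$, which will tend to zero after $d\to\infty$. Constants in this proof may also depend on $\eta$ and the ranks. The assumptions imply
$$\epsilon:=\sqrt{d/(\alpha^2B)}\to0.$$

*Lower bound: the prior.* Choose a fixed core $\mathcal C$ whose unfoldings have full row rank and whose entries have absolute sum one. A normalized generic core has these properties. Put $n=\lceil\eta d\rceil$ and
$$\Theta(a)=\alpha\,\mathcal C\times_1A_1\cdots\times_NA_N .$$

The first $n$ rows of $A_i$ form a fixed matrix $A_i^0$, whose rows run cyclically through the standard basis of $\mathbb R^{r_i}$. The matrix
$$\Gamma_i=\alpha\,\mathcal C_{(i)}\Big(\bigotimes_{l\ne i}A_l^0\Big)^T$$
has $r_i$ singular values of order $\alpha\sqrt{D/d}$. For $l>n$, let row $l$ of $A_i$ be
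$$a_{i,l}^T(\Gamma_i\Gamma_i^T)^{-1/2},\qquad a_{i,l}\in[-\tau,\tau]^{r_i},\qquad\tau^2=D/(\eta B).$$

These rows have norm $O(\epsilon)$, so $\|\Theta(a)\|_\infty\le\alpha$ for large $d$. The unfoldings of the fixed $n\times\cdots\times n$ corner already have $r_i$-th singular value at least $c\alpha\sqrt D\ge\lambda$. Thus $\Theta(a)\in\mathcal T(\alpha,\lambda)$.

The entries with $j_i=l$ and all other indices at most $n$ are a linear isometric image of $a_{i,l}$. These sets of entries are disjoint for distinct $(i,l)$. Projection therefore turns any $\hat\Theta$ into an estimate $\hat a$ with $\|\hat a-a\|\le\|\hat\Theta-\Theta(a)\|$.

Give the coordinates $a_u$ independent priors with density $\tau^{-1}\cos^2(\pi a_u/(2\tau))$. Apply an independent uniform signed permutation in each mode, and call the resulting orthogonal map $Q$. The parameter tensor is $Q\Theta(a)$, and we reveal $Q$ to the estimator. Every fixed $v$ satisfies
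$$E\,(Qv)^TJ(Qv)=\|v\|^2\operatorname{tr}J/D.\tag{5}$$

*Lower bound: the information.* The derivative $v=\partial\Theta(a)/\partial a_u$ is supported on one slice $j_i=l$. It is a unit vector on the isometric part of that slice, and its other entries are $O(\epsilon\sqrt{d/D})$. Hence $\|v\|^2=1+O(\epsilon^2)$. On the same slice, the entries of $\Theta(a)$ are $O(\alpha\epsilon)=O(\sqrt{d/B})$.

Let $\mathcal I_u$ be the Fisher information of $Z$ about $a_u$. Split the score of the data according to
$$\dot\nu_\theta=\dot\nu_0+(\dot\nu_\theta-\dot\nu_0).$$
Inequality (2), with $\rho=e^{-\alpha}$, controls the first part. The second part is a sum of independent centered terms with total variance $O(d/B)$. Therefore
$$\sqrt{\mathcal I_u}\le e^\alpha\sqrt{(Qv)^TJ(Qv)}+O(\sqrt{d/B}).$$
If $B\gg\sqrt{dD}$, then $d/B=o(B/D)$. In that case (5) and Corollary 2 give
$$E\,\mathcal I_u\le(1+o(1))\beta\kappa B/D.\tag{6}$$

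If instead $K=2$ and $\omega_1=0$, then $\dot\nu_\theta=4f'(\theta)\dot\nu_0$, where $4f'$ is even and at most one. We apply (2) directly to $Qv'$, with $v'_j=4f'(\Theta(a)_j)v_j$, and obtain (6) again.

The van Trees inequality [12] bounds the Bayes squared error below by the reciprocal of the mean Fisher information plus the information of the prior. Here the latter is $\pi^2/\tau^2$. Apply it conditionally on $Q$ and the other coordinates, and then use Jensen's inequality:
$$E(\hat a_u-a_u)^2\ge\frac1{E\,\mathcal I_u+\pi^2/\tau^2}\ge\frac{D/B}{\beta\kappa+\pi^2\eta+o(1)}.$$
There are $(d-n)\sum_ir_i=(1-\eta-o(1))q$ coordinates. Summing and letting $\eta\to0$ proves the lower bound.

*Upper bound: decoding.* In Algorithm 2, $cB\le E|S|\le(1-\eta)B\ln2/h(p)$ and $|EX_j-p|\le\alpha$. The number of strings allowed in line 4 is at most $\exp(|S|(h(p)+o(1)))$.

By Chernoff's and Hoeffding's inequalities, outside an event of probability $O(e^{-c\sqrt B})$, there are at most $2^{(1-\eta/2)B}$ such strings and $X_S$ is one of them. Each other string matches the sketch with probability $2^{-B}$. Decoding failure therefore adds $O(\alpha^2e^{-c\sqrt B})=o(q/B)$ to the risk. We may analyze the estimate computed from the true $X_S$.

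*Upper bound: estimation.* Put $\Delta=\Theta-\tilde\Theta$ and condition on $(S_0,X_{S_0})$. The $\mathcal W_j$ are then independent, with variances at most $(1+C\alpha)/(\gamma p(1-p))$. Their means are zero on $S_0$ and $(1+O(\alpha))\Delta_j$ elsewhere.

Clipping cannot increase the error, so the conditional mean squared error is at most
$$\|(I-P_T)\Delta\|^2+\|\Delta\|_{S_0}^2+C\alpha^2\|\Delta\|^2+\frac{(1+C\alpha)q}{\gamma p(1-p)}.$$
By Lemma 2 and Lemma 5 below, the first three terms have total expectation at most
$$C\,\frac q\gamma\Big(\frac q{\gamma\lambda^2}+\gamma+\alpha^2\Big)=o(q/\gamma).$$
Finally, $\gamma p(1-p)=(1-2\eta)\kappa B/D$. Divide by $D$ and let $\eta\to0$. $\square$

**Lemma 5.** *If $\Theta\in\mathcal T(\alpha,\lambda)$ and $\Delta=\Theta-\tilde\Theta$, then $\|(I-P_T)\Delta\|\le2^N\|\Delta\|^2/\lambda$.*

*Proof.* Expand $\Theta$ into $2^N$ terms by applying either $\tilde P_i$ or $I-\tilde P_i$ in each mode. The term that uses every $\tilde P_i$ lies in $T$.

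In any other term, choose a mode that carries $I-\tilde P_i$. Replacing that matrix by $(I-\tilde P_i)P_i$ does not change the term. By (4), replacing $\Theta$ by $\tilde\Theta$ then changes it by at most $\|\Delta\|^2/\lambda$.

The resulting tensor is zero if a second mode carries a complementary projection. Otherwise it is $\tilde\Theta\times_i((I-\tilde P_i)P_i)\in T$. Thus $\Theta$ lies within $2^N\|\Delta\|^2/\lambda$ of $T$, and $\tilde\Theta\in T$. $\square$

## 4 Comments and remaining questions

1. **Earlier lower bounds.** The minimax bounds for ordinal and binary data in [2, 3] concern fully observed or sampled entries. Theorem 2 covers every additive sketch. The sketching bounds in [4, 5] require real Gaussian noise. The lifting theorem of [6] transfers bounds of that kind to integer sketches, but uses discrete Gaussian noise of polynomially large width. It does not cover a fixed number of levels.

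2. **Additivity is needed.** The trace bound in Theorem 1 is a version of the bound of Barnes, Han and Özgür [7] for arbitrary quantizers. That bound alone cannot give Theorem 2. With $\gamma=1$, the output of Algorithm 1 can itself be stored in $O(q\log D)$ bits and has risk $O(q/D)$. The new ingredient is (2), which prevents the informative directions of a sketch from following the unknown tensor.

3. **Linear source coding.** Ancheta [8] and Wu [9] show that time sharing is optimal for $\mathbb F_2$-linear encoders of Bernoulli sources under Hamming loss. These are the closest results we know to Theorem 4, which treats squared loss, unequal biases and every abelian group, including the integers.

4. **Borrowed tools.** The risk arguments follow Assouad's method, the Le Cam–Birgé net method, Le Cam's one-step estimator and random linear hashing. Splitting a common component from a law is a classical coupling device. Logarithmic Sobolev inequalities are used to bound mutual information in [13]. Leave-one-out projections for sums, as in Theorem 4, appear in [14].

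5. **What remains open.** We do not know whether the factor $\beta$ can be removed for $K\ge3$. Outside the symmetric binary model, we have not determined the leading constant when $B=O(\sqrt{dD})$. In that range, our bound on the contribution of $\dot\nu_\theta-\dot\nu_0$ is no longer negligible. The order of the risk in Theorem 2 is unaffected by either question.
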